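# Fair allocation of indivisible goods and chores with few cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items lie on a path, and each of $n$ agents has additive utilities of arbitrary sign. Aziz, Caragiannis, Igarashi and Walsh showed that an allocation that is envy-free up to one item (EF1) always exists, and that proportionality up to one item can be achieved by cutting the path in $n-1$ places. We ask how many cuts EF1 requires. For goods alone or chores alone, $n-1$ cuts are known to suffice. We show that for mixtures they can be too few, for every $n\ge 7$. Our main result is that $O(n^{10})$ cuts always suffice, regardless of the number of items and the range of the utilities, and that such an allocation can be computed in deterministic polynomial time. The proof has two parts. The first computes an exactly envy-free allocation, with $O(n^{10})$ cuts, of a cake with explicitly given, piecewise constant, signed densities. The second reserves $O(n^{10})$ items so that every envy-free fractional allocation of the other items can be rounded and completed to an EF1 allocation.

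## 1 Introduction

A hospital must divide next year's on-call shifts among its doctors. A weekend shift means welcome income to one doctor and a ruined weekend to another. The roster should be fair. It should also have few handovers, since each handover takes time and invites mistakes.

Aziz et al. (2022) introduced a model for such problems, in which the sign of an item depends on the agent. Their double round robin algorithm finds an EF1 allocation, but it may change owners after every item. Their rounded moving-knife algorithm gives every agent a single interval, but it guarantees only proportionality up to one item. They left open whether connected EF1 allocations exist. We study a quantitative question that lies between their two results:

*How many cuts are needed for an EF1 allocation of goods and chores? In particular, is the number bounded by a function of the number of agents?*

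It is easy to come close to EF1. One can pretend that the items are divisible, take an envy-free division with few cuts, and round the items that were cut. The envy is then a bounded number of items. The difficulty is to reduce it to one item without reallocating most of the path.

We prove the following for additive utilities.

- For every $n\ge7$, a connected EF1 allocation may fail to exist. This holds even with only two distinct utility functions, both positive on the whole path (Theorem 1).
- An envy-free allocation of an explicitly given, piecewise constant mixed cake with $O(n^{10})$ cuts can be computed in polynomial time (Theorem 2).
- An EF1 allocation of a path of goods and chores with $O(n^{10})$ cuts always exists and can be computed in polynomial time (Theorem 3).
- The passage from cake to items is a general rounding theorem. After a suitable set of $O(n^{10})$ items is reserved, any envy-free fractional allocation of the others can be made EF1 by rounding it, adding the reserved items, and permuting the bundles (Theorem 4).

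All algorithms are deterministic, and the number of agents is part of the input.

### 1.1 Related Work

Connected EF1 allocations were first studied by Bilò et al. (2022). They exist on a path for goods (Igarashi, 2023) and for chores (Sun and Li, 2026; Bilò et al., 2026). Computing one is PPAD-complete already for additive goods (Kawase et al., 2026).

For utilities of both signs, Dupré la Tour and Igarashi (2026a) obtain connected allocations that are envy-free up to one good *and* one chore, when $n$ is a prime power or the agents are identical. Bilò et al. (2026) give a computer-assisted example with a non-additive valuation in which both removals are needed. Theorem 1 shows that one removal is insufficient in the additive model too. We know of no earlier bound independent of the number of items on the cuts needed for EF1 in that model with general $n$.

An envy-free division of a mixed cake with $n(n-1)$ cuts exists by necklace splitting (Alon, 1987), but that proof gives no efficient algorithm. For nonnegative valuations, there are now envy-free protocols with polynomially many queries (Mackenzie and Suzuki, 2026; Aziz, 2026). Farhadi and Hajiaghayi (2026) give a randomized one for chores. They also prove that no bounded number of evaluation and cut queries suffices for signed valuations. Our algorithms read the utilities in full. For indivisible items, Lin et al. (2026) and Dupré la Tour and Igarashi (2026b) find EF1 allocations with few queries; their bounds grow with the number of items.

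Lemma 1 builds on the compensation framework of Mackenzie and Suzuki (2026). In that framework, envy-eliminating subsidies (Halpern and Shah, 2019) are paid in cake, each recipient values her own payment exactly, and the errors seen by others are covered by margins that scale with the agents' disagreement. Selecting pieces by a maximum determinant appears in Farhadi and Hajiaghayi (2026), and is a case of the barycentric spanners of Awerbuch and Kleinberg (2008). Our setting poses two further problems. There may be nothing that all agents like, and an agent may value too few items to be paid at all. We handle the first with signed payments and the second with the packages of Lemma 3.

## 2 Our Model and Fairness Concepts

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a path of items $O=(o_1,\dots,o_m)$. Agent $i$ has an additive utility function $u_i$, given by rational numbers $u_i(o)$ of any sign. A *partial allocation* $\pi$ gives the agents disjoint bundles $\pi(i)$. It is an *allocation* if the bundles cover $O$. A *cut* is a pair of consecutive items with different owners. An allocation is *connected* if every bundle is an interval, possibly empty.

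The *envy* and the *allowance* of $i$ towards $j$ are

$$e_{ij}(\pi)=u_i(\pi(j))-u_i(\pi(i)),$$

$$a_{ij}(\pi)=\max\big(\{0\}\cup\{u_i(o):o\in\pi(j)\}\cup\{-u_i(o):o\in\pi(i)\}\big).$$

**Definition 1 (EF1).** A partial allocation $\pi$ is *envy-free up to one item* if $e_{ij}(\pi)\le a_{ij}(\pi)$ for all $i\neq j$.

This is equivalent to the definition of Aziz et al. (2022). When disjoint partial allocations are combined, envies add and allowances do not decrease. Multiplying an agent's utilities by a positive constant, which we call *rescaling*, does not affect EF1. The *envy graph* has an arc $i\to j$ when $e_{ij}>0$.

A *fractional allocation* $y$ assigns shares $y_j(o)\ge0$ with $\sum_jy_j(o)=1$. Utilities and envy extend linearly, and $y$ is *envy-free* if $e_{ij}(y)\le 0$ for all $i,j$.

The *mixed cake* of the path is $[0,m]$, where agent $i$ has density $u_i(o_k)$ on $[k-1,k]$. Every cake with rational piecewise constant densities has this form after a change of coordinates. Its bundles are finite unions of intervals, and its cuts are the points where the owner changes.

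The next proposition combines the reversed picking order of Aziz et al. (2022) with the top-trading cycles of Bhaskar et al. (2021).

**Proposition 1.** *An EF1 partial allocation with an acyclic envy graph can be turned into an EF1 allocation in polynomial time, by adding the unallocated items to its bundles and permuting the bundles.*

*Proof.* Order the agents so that all envy arcs point forward. Run round robin in this order on the unallocated items that are nonnegative for someone. An agent passes if all remaining items are negative for her.

Suppose that $i$ precedes $j$. In every round, $i$ weakly prefers her pick to that of $j$, where a pass is worth zero. So $e_{ij}$ does not increase. Agent $j$ initially does not envy $i$. Her picks are nonnegative, and she weakly prefers each to the pick of $i$ in the following round. Removing the first pick of $i$ therefore eliminates any envy she has. Thus EF1 is preserved.

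The remaining items are negative for everyone. Before adding each of them, let every agent point to the owner of a bundle she likes most, and pass the bundles along a cycle, possibly a loop. Agents on the cycle now envy nobody. Every other agent keeps her bundle and faces the same collection of bundles. Give the item to an agent on the cycle. She can remove it to eliminate her envy, and nobody else's envy grows. ∎

## 3 Connected EF1 Allocations May Not Exist

**Theorem 1.** *For every $n\ge7$, there is a path with additive utilities that has no EF1 allocation with at most $n-1$ cuts. The instance has two distinct utility functions, both positive on the whole path.*

The instance consists of one good, one chore, and many tiny items. As in Kawase et al. (2026), utilities close to length fix the approximate positions of the cuts. We then force one agent to need the removal of both the chore and the good.

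*Proof.* Put $k=n-2$ and $H=1000n^2$. There are $n-3$ agents of type A and three of type B. We first represent the tiny items by an interval of divisible sand $[0,\Lambda]$, where $\Lambda=nH+2k+2$. Both types have density $1$, with these exceptions:

- Type B has density $-3/(2k)$ on the interval $J$ with centre $kH-1$ and length $4k$.
- Type A has density $0$ on an interval of length $17n$ centred at $(n-\frac32)H$.
- Type B has density $0$ on intervals of length $17n$ centred at $(n-\frac52)H$ and $(n-\frac12)H$.

Insert two indivisible items, each of length zero:

| Item | Position | Type A | Type B |
|---|---|---|---|
| $g$ | $H-\frac12$ | $1$ | $1$ |
| $c$ | $\Lambda-H+\frac1{10}$ | $-1$ | $0$ |

Chop the sand into items of length $1/(10r)$. Suppose that for every positive integer $r$ there is an EF1 allocation with at most $n-1$ cuts. Pass to a subsequence on which the cuts converge and the owners of the pieces, of $g$ and of $c$ are fixed. In the limit every envy is at most $1$. Moreover, $i$ can envy $j$ only if $j$ holds $g$, or if $i$ is of type A and holds $c$. We show that this is impossible.

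*Locating the pieces.* If the intervals of density zero are counted at full length, the utility of any bundle differs from its length by at most $4k+8=4n$. The true utility therefore differs from the length by at most $38n$. Hence all bundles have length within $77n$ of $H$.

In particular, each agent has exactly one piece, and the $j$-th cut is within $H/4$ of $jH$. Number the pieces from left to right. Item $g$ lies in piece $1$ or $2$, and $c$ lies in piece $n-1$ or $n$. Pieces $n-2$ and $n-1$ cover $J$. The interval of density zero for A lies in piece $n-1$, and those for B lie in pieces $n-2$ and $n$. Call pieces $1,\dots,n-3$ *common*, since both types agree on their values.

Suppose that an agent holds a piece containing one of her own intervals of density zero. By counting, some agent of the other type holds a common piece. The envies of these two agents towards each other sum to at least $17n-16n>2$, a contradiction. So type A holds pieces $n-2$ and $n$, type B holds piece $n-1$, and each type holds at least two common pieces.

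*Comparing the values.* Call a piece *plain* unless it contains $g$, or it is piece $n$ and contains $c$. The holder of a plain piece envies no piece without $g$. Each type holds a plain common piece. It follows that all plain pieces have the same value $H+\ell$ to their holders, and that the piece containing $g$ has value $H+\ell+\alpha$ with $0\le\alpha\le1$.

Write the length of piece $n$ as $H+\ell+\gamma$. If $c$ is in piece $n-1$, then $\gamma=0$. Otherwise piece $n$ is worth $H+\ell+\gamma-1$ to type A. A type A holder of a plain piece does not envy it, so $\gamma\le1$. Its holder envies the piece with $g$ by at most $1$, so $\alpha\le\gamma$.

Adding the lengths of the first $k$ pieces shows that the $k$-th cut is at $kH-1+x$, where $x=k\ell+\alpha$. Let $\psi(x)$ be the type B value of piece $n-1$, plus the length of piece $n$, minus $2H$. From the densities, $\psi(x)=3x/(2k)$ for $|x|\le2k$, and $\psi$ is continuous with slope $-1$ outside this range. From the values above, $\psi(x)=2\ell+\gamma$. Hence

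$$\psi(x)-2x/k=\gamma-2\alpha/k\in[-1,1].$$

The left side is strictly decreasing in $x$ and equals $-x/(2k)$ for $|x|\le2k$. Therefore $|x|\le 2k$, and solving gives

$$\ell=3\alpha/k-2\gamma. \tag{1}$$

If $c$ is in piece $n-1$, then (1) gives $\ell\ge0$, while the position of $c$ gives $\ell\le-1/10$. So $c$ is in piece $n$. Using $\alpha\le\gamma$ and $k\ge5$, we obtain

$$-1/10\le\ell+\gamma=3\alpha/k-\gamma\le-2\gamma/5.$$

Thus $\gamma\le1/4$ and $\ell\ge-7/20$. Equation (1) also gives $\ell+\alpha\le0$. But placing $g$ in piece $2$ requires $\ell\le-1/2$, and placing it in piece $1$ requires $\ell+\alpha\ge1/2$. Both are impossible. ∎

## 4 Finding an Envy-Free Allocation of a Mixed Cake

**Theorem 2.** *Given a mixed cake with rational piecewise constant densities, an envy-free allocation with $O(n^{10})$ cuts can be computed in polynomial time.*

The main lemma will be used for items as well as for cake. Let $Z$ be a finite set of *blocks*. In the *item case* the blocks are items, and the only *part* of a block is the block itself. In the *cake case* the blocks are intervals with rational endpoints and disjoint interiors, and the parts of a block are its subintervals. Let $s_i$ be the maximum of $|u_i(I)|$ over all parts $I$. Throughout, a maximum over an empty set is zero.

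Fix $W\subseteq Z$ and an integer $K\ge3n^2$, polynomial in $n$. Put

$$\rho=8n^3K,\qquad Q=18n\rho.$$

Agent $i$ is *payable* if $s_i>0$ and $\sum_{z\in W}|u_i(z)|\ge Qs_i$.

**Lemma 1.** *In polynomial time, one can find disjoint sets $R,D\subseteq Z$ with $|R|\le\rho$ and $|D|\le4n^3$, and a rescaling with $s_i\le1$ for all $i$, that have the following property.*

*Let $\delta_{ij}$ be the maximum of $|u_i(I)-u_j(I)|$, after rescaling, over the parts of blocks in $Z\setminus R$. Given any envy-free fractional allocation $y$ of the blocks in $Z\setminus(W\cup R\cup D)$ and any $t\in[-n,0]^n$, one can compute in polynomial time a partial allocation $Y$ and numbers $\varphi_i$ such that:*

1. *$e_{ij}(Y)\le\varphi_j-\varphi_i-(K-3n^2)\delta_{ij}$ for all $i,j$.*
2. *$\varphi_i\le t_i$ for all $i$. If $i$ is payable, then $\varphi_i\ge t_i-s_i$ in the item case, and $\varphi_i=t_i$ in the cake case.*
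3. *Each block outside $W\cup R\cup D$ goes whole to an agent with a positive share of it in $y$. Every block is cut at most twice. What remains unallocated is at most one part of each block of $D$.*
4. *In the item case, $e_{ij}(Y)\le(|W|+2\rho)s_i$ for all $i,j$.*

We use $R$ to create margins proportional to $\delta_{ij}$, at the cost of subsidies. We pay the subsidies out of $W$. Finally, each payable agent corrects her own rounding error with blocks of $D$.

*Proof.* **Choosing $R$.** For each unordered pair $\{i,j\}$, repeat the following $8nK$ times, or until no blocks remain. Associate the vector $(u_i(I),u_j(I))$ with each part $I$ of a block not yet in $R$. Select two parts, possibly equal, whose vectors express all these vectors with coefficients in $[-1,1]$. Add their blocks to $R$.

If the vectors span the plane, a pair of maximum absolute determinant works by Cramer's rule. Otherwise a longest vector works. In the cake case it suffices to examine parts whose endpoints are integers or ends of blocks, because every other vector is a convex combination of theirs and zero. In total, $|R|\le\binom n2\cdot16nK\le\rho$.

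**Choosing $D$ and rescaling.** Each payable agent $i$ in turn adds to $D$ the $4n^2$ blocks of $Z\setminus(R\cup D)$ with the largest values of $|u_i|$. Let $\mu_i$ be the smallest of these values. It is positive because $Q>\rho+4n^3$. Among her blocks, choose a set $D_i$ of $2n^2$ with the same sign $\sigma_i\in\{-1,1\}$ for her.

Put $W'=W\setminus(R\cup D)$ and $L=16n\rho$. For payable $i$ we have $\sum_{z\in W'}|u_i(z)|\ge(Q-\rho-4n^3)s_i\ge Ls_i$. Rescale so that this sum equals $L$, which gives $s_i\le1$. Rescale every other agent so that the sum is at most $L$ and $s_i\le1$. From now on all quantities refer to the rescaled utilities. Nothing so far depends on $y$ or $t$.

**Creating margins.** Consider a pair with $\delta_{ij}>0$. In each of its $8nK$ rounds, one of the two selected parts has $|u_i(I)-u_j(I)|\ge\delta_{ij}/2$. After exchanging $i$ and $j$ if necessary, $4nK$ of these parts have $u_i(I)-u_j(I)\ge\delta_{ij}/2$. Divide them into $4K$ groups of size $n$.

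For each group, find a maximum-weight matching, not necessarily perfect, between all agents and the parts in the group. The weights are

$$w_k(I)=u_k(I)-h(I),\qquad h(I)=\tfrac12\big(u_i(I)+u_j(I)\big).$$

Duality gives $\beta_k,\gamma_I\ge0$ with $\beta_k+\gamma_I\ge w_k(I)$. Equality holds on matched pairs, and the variables of unmatched agents and parts are zero.

Give each matched agent her part $I$ at the price $h(I)+\gamma_I$. Give each unmatched agent nothing at price zero. The price of a part matched to $k$ lies between $h(I)$ and $u_k(I)$, and hence in $[-1,1]$. For agent $k$, utility minus price equals $\beta_k$ for her own bundle and is at most $\beta_k$ for every other bundle.

Agent $j$ is unmatched because her weights are negative. Some part is therefore unmatched, so $\beta_i\ge\delta_{ij}/4$ and $i$ is matched. At these prices, $i$ prefers her bundle to that of $j$ by at least $\delta_{ij}/4$. Since all weights of $j$ are at most $-\delta_{ij}/4$, agent $j$ has at least the same margin towards $i$.

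After treating all groups of all pairs, give the rest of $R$ to an agent who values it most, at a price equal to her value for it. This creates no envy once prices are counted, and the price has absolute value at most $2\rho$.

Let $G$ be the resulting allocation of $R$, and let $q_i$ be the total price of agent $i$. There are at most $2n^2K\le\rho$ groups, so

$$|q_i|\le3\rho,\qquad e_{ij}(G)\le q_j-q_i-K\delta_{ij}\quad\text{for all }i,j. \tag{2}$$

**Paying.** For payable $j$, set

$$p_j=4\rho+t_j-q_j-\sigma_jn^2\mu_j\in[0,8\rho].$$

Set $p_j=0$ for the other agents. For $z\in W'$ put $b_j(z)=p_j\operatorname{sgn}u_j(z)$, and extend $y$ to $W'$ by

$$y_j(z)=\frac1n+\frac1L\Big(b_j(z)-\frac1n\sum_kb_k(z)\Big).$$

These shares sum to one and are nonnegative, as $L=16n\rho$. By our scaling, $\sum_{z\in W'}u_i(z)b_j(z)\le Lp_j$, with equality for $j=i$. The extended allocation therefore satisfies

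$$e_{ij}(y)\le p_j-p_i. \tag{3}$$

**Rounding.** Consider the fractional allocations of $Z\setminus(R\cup D)$ that have support within that of $y$ and preserve all $n^2$ values $u_i(y_j)$. Compute a vertex of this polytope. It has at most $|Z\setminus(R\cup D)|+n^2$ positive entries, so it splits at most $n^2$ blocks. Give each block to an agent with a positive share at this vertex.

Let $r_j$ denote agent $j$'s current holding in $Z\setminus R$ minus $y_j$, viewed as a signed combination of parts. Define

$$\varphi_j=q_j+p_j+u_j(r_j)-4\rho.$$

If $j$ is not payable, then $\varphi_j\le n^2-\rho\le t_j$.

If $j$ is payable, then $|u_j(r_j)|\le n^2\mu_j$, and so $0\le\sigma_j(t_j-\varphi_j)\le2n^2\mu_j$. Give her the blocks of $D_j$ one at a time, updating $r_j$ and $\varphi_j$. Each block moves $\varphi_j$ in direction $\sigma_j$ by an amount between $\mu_j$ and $s_j$. Hence $\varphi_j$ reaches or passes $t_j$. In the item case, stop at a value in $[t_j-s_j,t_j]$. In the cake case, take a prefix of the last block so that $\varphi_j=t_j$.

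Let $Y$ be the result together with $G$. Statements 2 and 3 hold by construction. Each $r_j$ combines at most $3n^2$ parts outside $R$, with coefficients in $[-1,1]$. Thus $u_i(r_j)\le u_j(r_j)+3n^2\delta_{ij}$. Substituting this, (2) and (3) into

$$e_{ij}(Y)=e_{ij}(G)+e_{ij}(y)+u_i(r_j)-u_i(r_i)$$

proves statement 1.

For statement 4, the original $y$ contributes no positive envy. Each item of $W\cup R\cup D$ contributes at most $s_i$, and rounding adds at most $2n^2s_i$. The bound follows since $4n^3+2n^2\le\rho$. ∎

In the cake case, the margins let us allocate the remainder in a single step.

**Lemma 2.** *Let $\Delta$ be a pseudometric on $N$ such that $|u_i(I)-u_j(I)|\le\Delta_{ij}$ for every subinterval $I$ of a mixed cake. Then a connected allocation with $e_{ij}\le4n^2\Delta_{ij}$ for all $i,j$ can be computed in polynomial time.*

*Proof.* We recursively divide an interval $X_T$ among a group $T$, starting with the whole cake and $N$. Suppose that $|T|\ge2$, and let $d_T$ be the diameter of $T$. Split $T$ into nonempty groups $T',T''$ at distance at least $d_T/n$ from each other. To find them, sort the agents by distance from one end of a diameter and split at the largest gap.

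Any agent $k\in T$ cuts $X_T$ into two intervals with

$$\frac{u_k(X_{T'})}{|T'|}=\frac{u_k(X_{T''})}{|T''|}=\frac{u_k(X_T)}{|T|}.$$

The intermediate value theorem provides such a cut, whatever the signs of the densities. Recurse on both groups.

Let $T$ be the smallest group containing both $i$ and $j$. Every cutter at or below $T$ is within distance $d_T$ of $i$. So in each of these steps, the value per group member, as measured by $u_i$, changes by at most $2d_T$. Fewer than $n$ steps lead from $T$ to each of $\{i\}$ and $\{j\}$. Hence $e_{ij}\le4nd_T\le4n^2\Delta_{ij}$. ∎

*Proof of Theorem 2.* Take $K=17n^5$, so that $Q=O(n^9)$. We first construct blocks that make every agent with $u_i\not\equiv0$ payable.

Fix such an agent. For $s>0$, define her *$s$-points* from left to right, starting at $0$. The next point is the first at which the stretch since the previous point contains a subinterval $I$ with $|u_i(I)|=s$.

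For $s=\sum_o|u_i(o)|$ there is at most one $s$-point. Halve $s$ until there are at least $2Q$, generating only the first $2Q$ each time. This happens at the latest when $s\le\max_o|u_i(o)|/(2Q)$, so it takes $O(\log(mQ))$ halvings. For the final $s$, mark the endpoints of the $2Q$ subintervals $I$ found. Also mark all $2s$-points, of which there are fewer than $2Q$.

Let $Z=W$ consist of the intervals into which the marks of all agents divide the cake. Then $|Z|\le6nQ+1$. For the agent above, the $2s$-points ensure $s_i\le2s$. The other marks ensure $\sum_{z\in Z}|u_i(z)|\ge2Qs$. Thus she is payable.

Apply Lemma 1 with $t=0$ and empty $y$. For every payable $i$ and every $j$,

$$e_{ij}(Y)\le-(K-3n^2)\delta_{ij}\le-16n^5\delta_{ij}.$$

At most $4n^3$ parts remain, all outside $R$. Concatenate them and apply Lemma 2 with the pseudometric $\Delta=4n^3\delta$. This adds envy at most $16n^5\delta_{ij}$, so no payable agent is envious. The other agents value everything at zero. The number of cuts is at most $3|Z|+n=O(n^{10})$.

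Finally, all numbers have polynomial length. By induction, the value $u_i([0,x])$ at an $s$-point $x$ is its value at an integer point plus a multiple $ks$ with $|k|\le 2Q$. The rest of the algorithm solves linear programs and assignment problems, followed by at most $2n$ linear equations for further cut points. ∎

## 5 Finding an EF1 Allocation with Few Cuts

We now return to indivisible items. Our main result is the following.

**Theorem 3.** *For additive utilities of arbitrary signs, every path has an EF1 allocation with $O(n^{10})$ cuts, and one can be computed in polynomial time.*

It follows from Theorem 2 and a rounding theorem that makes no use of the path.

**Theorem 4.** *For additive utilities, one can compute in polynomial time a set $S$ of $O(n^{10})$ items with the following property. Given any envy-free fractional allocation $y$ of $O\setminus S$, one can compute in polynomial time an EF1 allocation $\pi$ of $O$ and a permutation $\tau$ of $N$, such that every $o\notin S$ lies in $\pi(\tau(j))$ for some $j$ with $y_j(o)>0$.*

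Lemma 1 leaves two problems. First, it bounds the envy of a payable agent by the size of an item, whereas EF1 needs that item to lie in one of the two bundles being compared. Second, an agent whose values halve from item to item is never payable.

The next lemma solves both problems. It supplies small bundles that provide the required items and are EF1 with room to spare. By adding items of utility zero, which are deleted at the end, we may assume $m\ge74n^{10}$.

**Lemma 3.** *In polynomial time, one can find a set $P$ of $74n^{10}$ items and at least $n$ disjoint subsets of $P$, called packages, with the following property. Put $\theta_i=\max_{o\notin P}|u_i(o)|$. Suppose that $X$ gives every agent a different package, worth at least as much to her as her $n$-th best package. Then for all $i\ne j$,*

$$a_{ij}(X)\ge\theta_i\qquad\text{and}\qquad e_{ij}(X)\le a_{ij}(X)-\frac{\theta_i}{4n}. \tag{4}$$

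*Proof.* Put $M=37n^7$. Each agent $i$ in turn takes the $2n^2M$ remaining items with the largest values of $|u_i|$. Let $P$ be the set of all items taken. Among the items of agent $i$, choose a set $T_i$ of $n^2M$ that are all nonnegative or all negative for her. Each has $|u_i(o)|\ge\theta_i$.

Every agent also sorts all of $P$ by decreasing absolute utility and divides her list into $2n^3$ consecutive *classes* of size $M$.

We greedily form $M$ disjoint packages. Each contains one item from every $T_k$, and no two of its items share a class of any agent. This is possible: when we choose from $T_k$, fewer than $M$ of its items are used, and at most $(n-1)nM$ conflict with the current package.

The first inequality in (4) follows at once. If $T_i$ is nonnegative, use its item in $X(j)$. Otherwise use its item in $X(i)$.

*A grid of values.* Fix an agent $i$ and write $u=u_i$. The *lead* of a package $A$ is its first item in her list. Let $\lambda(A)$ be the larger of $\theta_i$ and the smallest absolute utility in the class of the lead. The lead has absolute utility at least $\lambda(A)$, and all other items of $A$ have absolute utility at most $\lambda(A)$.

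There are at most $2n^3$ possible values of $\lambda$. Let $\Gamma_i$ contain, for each of them, the integer multiples of $\lambda/(4n)$ in $[-n\lambda,n\lambda]$. Then $|\Gamma_i|\le18n^5$.

Write $\lambda=\lambda(A)$, $g(A)=\max_{o\in A}u(o)$ and $c(A)=\max_{o\in A}(-u(o))$. We claim:

- **(a)** If $u(A)\ge-\lambda/2$, then $\Gamma_i$ meets $\big[u(A)-g(A)+\frac{\lambda}{4n},\ u(A)\big]$.
- **(b)** If $u(A)\le\lambda/2$, then $\Gamma_i$ meets $\big[u(A),\ u(A)+c(A)-\frac{\lambda}{4n}\big]$.

For (a), suppose first that the lead is nonnegative. Then $g(A)\ge\lambda$ and $|u(A)-g(A)|\le(n-1)\lambda$. If the lead is negative, the other items sum to at least $\lambda/2$. Then $\lambda/(2n)\le g(A)\le\lambda$ and $-3\lambda/2\le u(A)-g(A)\le(n-1)\lambda$. In both cases, the interval

$$\Big[u(A)-g(A)+\frac{\lambda}{4n},\ u(A)-g(A)+\frac{\lambda}{2n}\Big]$$

lies in $[-n\lambda,n\lambda]$ and ends at or below $u(A)$. Its length is $\lambda/(4n)$, so it contains a grid point. Statement (b) follows by negating $u$.

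*Pruning.* The *cells* of agent $i$ are the points of $\Gamma_i$ and the components of $\mathbb R\setminus\Gamma_i$. She has at most $37n^5$ cells. While some cell of some agent contains her values for at least one but fewer than $n$ packages, delete those packages. Each cell is emptied at most once, so at most $37n^6(n-1)\le M-n$ packages are deleted. We output the rest.

Now let $X$ be as in the statement, and put $A=X(i)$ and $B=X(j)$. The highest occupied cell of agent $i$ holds at least $n$ packages, so it contains $u(A)$. Consequently, every grid point at most $u(B)$ is at most $u(A)$, and every grid point at least $u(A)$ is at least $u(B)$. There are three cases.

- If $u(B)\ge-\lambda(B)/2$, then (a) gives $u(B)-u(A)\le g(B)-\lambda(B)/(4n)$.
- If $u(A)\le\lambda(A)/2$, then (b) gives $u(B)-u(A)\le c(A)-\lambda(A)/(4n)$.
- Otherwise, $u(B)-u(A)<-(\lambda(A)+\lambda(B))/2$.

Since $\lambda(A),\lambda(B)\ge\theta_i$, each case gives the second inequality in (4). ∎

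It remains to find a scale at which every agent is either payable or protected by this spare room. Set $K=3n^2$, so that $\rho=24n^5$ and $Q=432n^6$. For a set $Z\subseteq O\setminus P$, recall that $s_i=\max_{o\in Z}|u_i(o)|$. Call agent $i$ *protected* if

$$12n^2Q\,s_i\le\theta_i.$$

Being payable, being protected, and the conclusions of Lemma 3 are all invariant under rescaling.

> **Algorithm 1: Reserve and Round**
>
> *Before $y$ is known:*
>
> 1. Compute $P$ and the packages of Lemma 3. Set $Z=O\setminus P$.
> 2. Let $W$ be the union, over all agents $i$, of the $2Q$ items of $Z$ with the largest $|u_i|$. If $|Z|<2Q$, let $W=Z$.
> 3. If some agent is neither payable nor protected, replace $Z$ by $Z\setminus W$ and return to Line 2.
> 4. Compute $R$, $D$ and the rescaling of Lemma 1. Output $S=(O\setminus Z)\cup W\cup R\cup D$.
>
> *Given $y$, and using the rescaled utilities:*
>
> 5. Let $X$ give one package to each agent, maximizing the sum of utilities.
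> 6. Give each arc $i\to j$, for $i\ne j$, the length $\ell_{ij}=a_{ij}(X)-e_{ij}(X)-s_i$. Let $t_j$ be the least length of a path ending at $j$, where the path may have no arcs.
> 7. Apply Lemma 1 to $y$ and $t$ to obtain $Y$.
> 8. Complete $X\cup Y$ by Proposition 1.

*Proof of Theorem 4.* We first bound $|S|$. Suppose that agent $i$ is neither payable nor protected in Line 3. Her $2Q$ largest absolute values sum to less than $Qs_i$, so removing $W$ at least halves $s_i$. Initially $s_i=\theta_i$. Hence this happens at most $\lceil\log_2(12n^2Q)\rceil$ times for each agent. The loop therefore runs $O(n\log n)$ times and removes at most $2nQ$ items each time. It follows that $|S|\le74n^{10}+O(n^8\log n)$.

Next we check Lines 5 and 6. Each agent receives a package at least as good as her $n$-th best. Otherwise one of her $n$ best packages would be unassigned, and switching to it would increase the sum. Thus (4) holds. By optimality, the envies $e_{ij}(X)$ also have a nonpositive sum along every cycle of agents.

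Since $a_{ij}(X)\ge\theta_i\ge s_i$, we have $\ell_{ij}\ge-e_{ij}(X)$. So no cycle has negative length. Moreover, (4) gives $\ell_{ij}\ge-s_i\ge-1$. A shortest-path computation therefore yields

$$t\in[-n,0]^n,\qquad t_j-t_i\le\ell_{ij}\quad\text{for all }i\ne j.$$

We now show that $X\cup Y$ is EF1. If $i$ is payable, statements 1 and 2 of Lemma 1 give

$$e_{ij}(Y)\le\varphi_j-\varphi_i\le t_j-t_i+s_i\le a_{ij}(X)-e_{ij}(X).$$

If $i$ is protected, statement 4 and (4) give

$$e_{ij}(Y)\le(2nQ+2\rho)s_i\le3nQs_i\le\frac{\theta_i}{4n}\le a_{ij}(X)-e_{ij}(X).$$

In both cases, $e_{ij}(X\cup Y)\le a_{ij}(X)\le a_{ij}(X\cup Y)$.

The inequality $e_{ij}(Y)\le\varphi_j-\varphi_i$ holds for all agents, payable or not. So the envies in $Y$, like those in $X$, have a nonpositive sum along every cycle. The envy graph of $X\cup Y$ is therefore acyclic, and Proposition 1 applies.

The completion only adds items and permutes bundles. Statement 3 of Lemma 1 then gives the required relation between $\pi$ and $y$. Every line takes polynomial time. ∎

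*Proof of Theorem 3.* Compute $S$, delete it from the path, and join the remaining items in order. Apply Theorem 2 to the mixed cake of this shorter path. The result has $C=O(n^{10})$ cuts and induces an envy-free fractional allocation $y$ of $O\setminus S$. Apply Theorem 4 to $y$.

Consider two consecutive items of the original path, neither of them in $S$. If no cake cut lies inside or between them, then $y$ gives both entirely to one agent. They therefore end up in the same bundle. Hence the EF1 allocation has at most $2|S|+2C=O(n^{10})$ cuts. ∎

## 6 Discussion

For additive goods and chores, the worst-case number of cuts needed for EF1 is $O(n^{10})$, and it is at least $n$ when $n\ge7$. We have not optimized the exponent, and the gap is wide. The main question left open is whether $O(n)$ cuts suffice. It would also be interesting to find the smallest number of agents for which connected EF1 allocations can fail to exist.

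A second question concerns computation. Finding a connected EF1 allocation is PPAD-complete already for goods (Kawase et al., 2026), while Theorem 3 gives a polynomial-time algorithm for mixtures once $O(n^{10})$ cuts are allowed. We do not know how few cuts an efficient algorithm can guarantee.

Finally, Theorem 4 does not use the order of the items. It may therefore help with other requirements that envy-free fractional allocations can meet and that are only mildly affected by moving a bounded number of items.
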